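# Aggregating Ranked Judgments Consistently: The Smith–Young Theorem Without Anonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the aggregation of judgments from experts who are ranked by accuracy, under the requirement that a decision reached by two panels is upheld when the panels merge. For anonymous voters, the theorems of Smith and Young show that this requirement, together with neutrality, singles out compositions of scoring rules. For ranked experts, a characterization was known only for binary judgments without ties. We characterize all neutral and consistent rules, for every finite set of alternatives and every finite judgment format, with no continuity or monotonicity assumption. Each rule is a sequence of stages of three kinds: count all experts equally, consult them from the top down, or consult them from the bottom up. Hence such a rule either uses the ranking only to break ties, or lets one expert overrule any number of others.

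## 1 Introduction

Suppose that a panel of experts must choose among several alternatives, and that all we know about the experts is how they rank by accuracy. Halpern et al. [6] introduced this problem for two alternatives and designed rules that give better experts more influence. The same kind of information arises when voters are ordered by seniority, or reports by recency.

If the accuracies of independent binary experts are known numerically, the optimal rule is a weighted majority [10]. That rule is *consistent*: when two panels reach the same decision, so does their union. With ordinal information, the union may be ranked in any way that respects the two original rankings, and the axiom becomes the *interleaving consistency* of Halpern et al.

Consistency is among the central axioms of social choice, because it characterizes scoring rules [13, 15]. But those characterizations assume anonymity, which is exactly what a ranking of the experts is meant to break. This leads to our question:

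> *Which ways of using a ranking of the experts are compatible with consistency?*

### 1.1 Our Contribution

In Section 3, we determine how much of the ranking a consistent rule can see. Its output depends only on the frequencies of the judgments, the order of their first occurrences, and the order of their last occurrences (Theorem 1). This holds for arbitrary judgments and outcomes, and it needs consistency only for copies of a single panel.

Section 4 contains the main results, which remove anonymity from the theorems of Smith and Young.

1. *Ordering the alternatives.* A social welfare function is neutral and consistent if and only if it is a lexicographic composition of scoring stages. Each stage adds the scores of all experts with equal weights, reads them from the top down, or reads them from the bottom up (Theorem 2).

2. *Choosing winners.* A choice rule is neutral and consistent if and only if it eliminates alternatives in stages of the same three kinds (Theorem 3). Unlike in the anonymous setting, the later stages may use pairwise comparisons that do not come from scores (Example 1).

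The main tool is a separation lemma for sets of strings that are closed under interleaving.

In Section 5, we derive the dichotomy stated in the abstract. We list the binary rules when ties are allowed, which answers a question of Halpern et al. under Young's treatment of ties. We show that a continuity axiom makes anonymity redundant, and prove a similar result for real-valued judgments. Finally, we show that every neutral and consistent rule for *named* voters, with no symmetry assumption on the voters, agrees with one of our rules on suitable subpopulations.

### 1.2 Related Work

The closest result is Theorem 8 of Halpern et al. [6]. It says that exactly three binary rules are resolute, are interleaving consistent, and follow the top expert on panels of size at most two. Its proof is a case analysis of bit-strings.

For anonymous voters with preference orders, Smith [13] and Young [15] characterized the neutral and consistent social welfare functions and choice rules, respectively. Myerson [9] treated abstract ballots under a continuity axiom, and Pivato [11] removed that axiom. These works assume anonymity, as do recent descendants [3, 8]. Some characterizations of individual rules obtain anonymity from a cancellation axiom instead [14]. Lang [7] argues for studying non-anonymous rules. Our three kinds of stages resemble the trichotomy of utilitarianism, leximin and leximax of Deschamps and Gevers [2], which concerns cardinal utilities in a fixed population.

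We borrow the use of hyperplanes and symmetrized profiles from Young [15]. Interleavings of two copies of a string are known as shuffle squares [5], and Hofman and Lasota [7] study related linear equations over ordered data. The second step of Lemma 4 is inspired by the reachability criterion for continuous Petri nets [4], which combines a linear equation with a forward and a backward closure condition.

## 2 Model

Let $\Sigma$ be a set of possible *judgments*. A *profile* is a nonempty string $X=X_1\cdots X_n$ over $\Sigma$, where $X_1$ is the judgment of the highest-ranked expert. We write $\Sigma^+$ for the set of profiles, $XY$ for concatenation, and $c(X)$ for the vector that counts how often each judgment occurs in $X$. A profile $Z$ is an *interleaving* of some given profiles if its positions can be partitioned into subsequences equal to those profiles.

A function $F$ on $\Sigma^+$, with values in any set, is *homogeneous* if $F(Z)=F(X)$ whenever $Z$ is an interleaving of copies of $X$. It is *anonymous* if $F(X)$ depends only on $c(X)$.

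Except in Section 3 and Corollary 4, we assume that $\Sigma$ is finite and that the permutations of a finite set $A$ of at least two *alternatives* act on $\Sigma$. We write $\pi\beta$ for the judgment $\beta$ with the alternatives renamed by $\pi$, and we apply $\pi$ to profiles entry by entry. For example, judgments may be single alternatives, approval sets, or preference orders.

A *choice rule* $f$ maps each profile to a nonempty subset of $A$. It is *neutral* if $f(\pi X)=\pi f(X)$. It is *consistent* if, for every interleaving $Z$ of $X$ and $Y$,

$$f(X)\cap f(Y)\neq\emptyset\quad\Longrightarrow\quad f(Z)=f(X)\cap f(Y).$$

This is Young's axiom for ranked experts. For binary rules that never tie, it is the axiom of Halpern et al.

A *social welfare function* maps each profile $X$ to a weak order $\succsim_X$ on $A$. It is *neutral* if it commutes with renaming the alternatives. It is *consistent* if $x\succsim_X y$ and $x\succsim_Y y$ imply $x\succsim_Z y$ for every interleaving $Z$ of $X$ and $Y$, strictly if either premise is strict.

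Both forms of consistency extend by induction to interleavings of several profiles. In particular, both imply homogeneity.

## 3 What a Homogeneous Rule Can See

**Definition 1.** The *first order* of $X$ is the string obtained by keeping only the first occurrence of each judgment. The *last order* keeps only the last occurrences. The *signature* of $X$ consists of these two strings and the frequency vector $c(X)/|X|$.

For a bit-string, the signature amounts to the first bit, the last bit, and the fraction of ones.

**Theorem 1.** *A function $F$ on $\Sigma^+$ is homogeneous if and only if $F(X)$ depends only on the signature of $X$.*

Call an occurrence of a judgment *inner* if it is neither the first nor the last occurrence of that judgment. We first show that an inner occurrence can be moved anywhere between those two.

**Lemma 1.** *Let $F$ be homogeneous, let $\beta\in\Sigma$, and let $p,q,r,s,t$ be possibly empty strings. Then*

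$$F(p\,\beta\,q\,\beta\,r\,s\,\beta\,t)=F(p\,\beta\,q\,r\,\beta\,s\,\beta\,t).$$

*Proof.* Consider the following profile, in which subscripts number six copies of $\beta$:

$$Z=p\,p\;\beta_1\;(q\,\beta_2\,r\,\beta_3\,s)\;(q\,\beta_4\,r\,\beta_5\,s)\;\beta_6\;t\,t.$$

Put the first copies of $p,q,r,s,t$ in one subsequence and the second copies in another. If the two subsequences receive $\beta_1,\beta_2,\beta_5$ and $\beta_3,\beta_4,\beta_6$, respectively, both spell the profile on the left. If they receive $\beta_1,\beta_3,\beta_4$ and $\beta_2,\beta_5,\beta_6$, both spell the profile on the right. So both sides equal $F(Z)$. □

*Proof of Theorem 1.* Let $Z$ interleave copies of $X$. Every prefix of $Z$ interleaves prefixes of $X$, so it contains the same set of judgments as the longest of them. Hence $Z$ and $X$ have the same first order. They likewise have the same last order, and their frequencies agree. Thus every function of the signature is homogeneous.

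Conversely, let $F$ be homogeneous, and let $X$ and $Y$ have the same signature, with first order $\phi$ and last order $\lambda$. Replacing them by $X^{|Y|}$ and $Y^{|X|}$, we may assume that $c(X)=c(Y)$.

In $XX$, all first occurrences precede all last occurrences. By Lemma 1, we can move the inner occurrences one at a time into the gap between these two groups, and sort them there, without changing $F$. The result is $\phi M\lambda$, where $M$ depends only on $c(X)$. The same string is obtained from $YY$. Therefore $F(X)=F(XX)=F(\phi M\lambda)=F(YY)=F(Y)$. □

The conclusion does not rely on very large panels. For two profiles of length $n$, the proof uses only interleavings of two copies, with at most $4n$ experts.

## 4 Characterization of Consistent Rules

### 4.1 Stages and Cascades

A *test* consists of a function $e:\Sigma\to\mathbb R$ and one of three *modes*. Its value on $X$ is

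- in *sum* mode, the sign of $\sum_i e(X_i)$;
- in *top-down* mode, the sign of the first nonzero term of $e(X_1),\dots,e(X_n)$;
- in *bottom-up* mode, the sign of the last nonzero term.

The last two modes are called *serial*, and give the value $0$ if all terms vanish. For a finite sequence $T$ of tests, let $T(X)$ be the first nonzero value among the tests, or $0$ if there is none.

**Definition 2.** A *stage* consists of a mode and real *margins* $d_\beta(x,y)$, for $\beta\in\Sigma$ and $x,y\in A$, such that

$$d_\beta(x,y)=-d_\beta(y,x)\qquad\text{and}\qquad d_{\pi\beta}(\pi x,\pi y)=d_\beta(x,y).$$

It is a *scoring stage* if $d_\beta(x,y)=s_\beta(x)-s_\beta(y)$ for scores satisfying $s_{\pi\beta}(\pi x)=s_\beta(x)$.

A stage gives each pair $x,y$ the test $\beta\mapsto d_\beta(x,y)$. We say that $x$ *beats* $y$ on $X$ if this test has value $1$, and that they *tie* if it has value $0$. A sequence of stages gives each pair a sequence of tests, denoted $T_{xy}$.

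For preference orders, a scoring stage is given by a positional score vector. In sum mode it is an ordinary scoring rule, and in a serial mode it is a serial dictatorship based on those scores.

**Theorem 2.** *A social welfare function is neutral and consistent if and only if there is a finite sequence of scoring stages such that $x\succsim_X y$ exactly when $T_{xy}(X)\ge0$. At most $|\Sigma|$ stages are needed.*

For choice rules, we use stages to eliminate alternatives. Fix a stage and a set $B\subseteq A$. A judgment $\beta$ is *additive on $B$* if there are scores $s(x)$ with $d_\beta(x,y)=s(x)-s(y)$ for all $x,y\in B$. A nonempty set $N\subseteq B$ is the *top class of $\beta$ in $B$* if the margins within $N$ vanish and $d_\beta(x,y)>0$ for all $x\in N$ and $y\in B\setminus N$. There is at most one top class.

**Definition 3.** A stage is *run* on a profile $X$ and a set $B$ of surviving alternatives as follows.

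- In sum mode, every $X_i$ is required to be additive on $B$. The members of $B$ with the highest total score survive.
- In top-down mode, for $i=1,\dots,n$, we replace $B$ by the top class of $X_i$ in $B$, which is required to exist.
- In bottom-up mode, we do the same for $i=n,\dots,1$.

A *cascade* is a finite, possibly empty, sequence of stages whose requirements are met on every profile when the stages are run in turn starting from $B=A$. It outputs the final survivors.

The requirements always hold for scoring stages, and they hold for any stage when $|B|\le2$.

**Theorem 3.** *A choice rule is neutral and consistent if and only if it is a cascade. At most $|\Sigma|$ stages are needed.*

The classical theorems are special cases. An anonymous and neutral rule ties all alternatives on a profile containing each judgment once. Its serial stages must therefore have zero margins, and its sum stages must be additive on $A$. What remains is a composition of scoring rules.

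The next two lemmas give the "if" directions.

**Lemma 2.** *Let $T$ be a sequence of tests, and let $Z$ interleave $X$ and $Y$. If $T(X),T(Y)\ge0$, then $T(Z)=\max\{T(X),T(Y)\}$.*

*Proof.* For one sum test, this is additivity. For one top-down test, the first nonzero term of $Z$, if any, is the first nonzero term of $X$ or of $Y$. Bottom-up tests are symmetric.

For a sequence, consider the first test that is nonzero on $X$ or on $Y$. It is nonnegative on both, so it equals $1$ on $Z$, while all earlier tests vanish on $Z$. If there is no such test, then $T(Z)=0$. □

**Lemma 3.** *Let $g$ be a cascade and let $x\in g(X)$. Then $T_{xy}(X)=0$ for $y\in g(X)$, and $T_{xy}(X)=1$ for $y\notin g(X)$. Consequently,*

$$g(X)=\{x: T_{xy}(X)\ge0\text{ for all }y\},\tag{1}$$

*and $g$ is neutral and consistent.*

*Proof.* When a stage is run on $B$, its survivors tie with each other and beat the rest of $B$. This gives the first claim, and (1) and neutrality follow.

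Let $Z$ interleave $X$ and $Y$, and let $x\in g(X)\cap g(Y)$. By Lemma 2, $T_{xy}(Z)=\max\{T_{xy}(X),T_{xy}(Y)\}\ge0$ for all $y$, so $x\in g(Z)$. Then $y\in g(Z)$ if and only if this maximum is $0$, that is, if and only if $y\in g(X)\cap g(Y)$. □

For the converses we add stages one at a time, and the following measure of progress bounds their number. A test vanishes on $X$ exactly when $c(X)$ lies in a certain subspace of $\mathbb R^\Sigma$. In sum mode this is the orthogonal complement of $e$, and in a serial mode it consists of the vectors supported on the zeros of $e$.

The *tie dimension* of a sequence of stages is the dimension of the intersection of these subspaces over the tests in $T_{ab}$, where $a\ne b$. By neutrality it does not depend on the pair. It is $|\Sigma|$ for the empty sequence. It drops whenever we append a stage in which $a$ beats $b$ on some profile with $T_{ab}(X)=0$.

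### 4.2 Separating Sets of Profiles

Call a set of profiles *closed* if it contains all interleavings of its members, with repetitions allowed. Closed sets take the place of the convex sets in Young's proof, and tests take the place of hyperplanes.

**Lemma 4.** *For nonempty closed sets $\mathcal Q$ and $\mathcal Q'$, at least one of the following holds.*

*(a) Some test is nonnegative on $\mathcal Q$, nonpositive on $\mathcal Q'$, and nonzero somewhere on $\mathcal Q\cup\mathcal Q'$. Its function $e$ satisfies $e\circ\sigma=e$ for every permutation $\sigma$ of $\Sigma$ that preserves both sets, and $e\circ\sigma=-e$ for every permutation that exchanges them.*

*(b) For every $W\in\mathcal Q$ there are $U,V\in\mathcal Q$ such that $UWV$ has the signature of some profile in $\mathcal Q'$.*

*Proof.* If $\mathcal Q=\mathcal Q'$, then (b) holds. So assume that the sets differ and that (a) fails. Let $H$ be the group of permutations of $\Sigma$ that preserve or exchange the two sets, and put $\chi(\sigma)=1$ or $\chi(\sigma)=-1$ accordingly.

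*Step 1: counts.* Call the vectors $c(X)$ for $X\in\mathcal Q$ and $-c(X')$ for $X'\in\mathcal Q'$ *generators*. Let $M$ be the set of their finite sums, and let $C$ be the cone of their finite nonnegative combinations. We show that $M=-M$.

Suppose that $C$ is not a linear subspace. Then $0$ is not in its relative interior. By the supporting hyperplane theorem [12, Theorem 11.6], some linear functional $e_0$ is nonnegative on $C$ and positive on some generator. Put

$$e=\sum_{\sigma\in H}\chi(\sigma)\,e_0\circ\sigma.$$

Every summand is nonnegative on all generators, and the summand $e_0$ is positive on one. So the sum test of $e$ satisfies (a), a contradiction.

Hence, for $v\in M$, the vector $-v$ is a nonnegative combination of finitely many generators. All these vectors are integral, so the coefficients can be taken rational. Thus $-kv\in M$ for some integer $k\ge1$, and $-v=-kv+(k-1)v\in M$.

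*Step 2: first and last orders.* For $K\subseteq\Sigma$, let $E(K)$ be the set of judgments that appear, in some profile of $\mathcal Q$, as the first entry outside $K$. Define $E'(K)$ in the same way from $\mathcal Q'$. Start with $K=\emptyset$, and repeatedly add all of $E(K)\cap E'(K)$ to $K$ until this intersection is empty. By induction, each $\sigma\in H$ preserves each successive $K$. It preserves or exchanges $E(K)$ and $E'(K)$ according to $\chi(\sigma)$.

For the final $K$, let $e$ be $1$ on $E(K)$, $-1$ on $E'(K)$, and $0$ elsewhere. The top-down test of $e$ vanishes on profiles that use only judgments in $K$. It equals $1$ on all other profiles of $\mathcal Q$, and $-1$ on all other profiles of $\mathcal Q'$. Since (a) fails, $K$ contains every judgment used in $\mathcal Q\cup\mathcal Q'$.

List $K$ as $\beta_1,\dots,\beta_r$ in order of addition, breaking ties arbitrarily. For each $j$ there is a profile $P_j\beta_jR_j\in\mathcal Q$ in which $P_j$ uses only $\beta_1,\dots,\beta_{j-1}$. The interleaving

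$$U=P_1\beta_1P_2\beta_2\cdots P_r\beta_r\,R_1\cdots R_r$$

lies in $\mathcal Q$ and has first order $\beta_1\cdots\beta_r$. The same construction gives $U'\in\mathcal Q'$ with this first order. Reading strings backwards, we similarly obtain $V_0\in\mathcal Q$ and $V_0'\in\mathcal Q'$ that contain all of $K$ and have the same last order.

*Step 3: matching signatures.* Let $W\in\mathcal Q$. The vector $v=c(UWV_0)-c(U'V_0')$ lies in $M$. By Step 1 and closure under concatenation, $-v=c(X)-c(X')$, where $X$ is empty or in $\mathcal Q$, and $X'$ is empty or in $\mathcal Q'$.

The profiles $UWXV_0$ and $U'X'V_0'$ have equal counts. Their first orders are those of $U$ and $U'$, and their last orders are those of $V_0$ and $V_0'$. This proves (b) with $V=XV_0$. □

The symmetry in (a) lets us extend the test to all pairs of alternatives.

**Lemma 5.** *Let $\mathcal Q_{xy}$, for $x\ne y$, be nonempty closed sets with $\pi\mathcal Q_{xy}=\mathcal Q_{\pi x,\pi y}$ for all $\pi$. Suppose that (b) fails for $\mathcal Q=\mathcal Q_{ab}$ and $\mathcal Q'=\mathcal Q_{ba}$. Then there is a stage in which $a$ beats $b$ on some profile of $\mathcal Q_{ab}$ and, for all $x\neq y$, the alternative $y$ does not beat $x$ on any profile of $\mathcal Q_{xy}$.*

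*Proof.* Take the mode and the function $e$ from (a). Set $d_\beta(x,x)=0$. For $x\ne y$, set $d_\beta(x,y)=e(\pi^{-1}\beta)$, where $\pi a=x$ and $\pi b=y$.

Permutations that fix $a$ and $b$ preserve $\mathcal Q_{ab}$ and $\mathcal Q_{ba}$, so the choice of $\pi$ does not matter and the margins are neutral. The transposition of $a$ and $b$ exchanges these sets, so the margins are antisymmetric. The transposition also shows that the test is nonzero somewhere on $\mathcal Q_{ab}$ itself. Finally, $X\in\mathcal Q_{xy}$ implies $\pi^{-1}X\in\mathcal Q_{ab}$, where the test is nonnegative. □

### 4.3 Social Welfare Functions

*Proof of Theorem 2.* A scoring stage orders the alternatives by their total scores, or lexicographically by their score vectors. A sequence of such stages therefore yields a weak order. The resulting function is neutral, and it is consistent by Lemma 2.

Conversely, let $\succsim$ be neutral and consistent. Starting from the empty sequence, we maintain scoring stages such that $T_{xy}(X)=1$ implies $x\succ_X y$. If they do not yet represent $\succsim$, there are $W,a,b$ with $T_{ab}(W)=0$ and $a\succ_W b$. Define

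$$\mathcal Q_{xy}=\{X: T_{xy}(X)=0\text{ and }x\succsim_X y\}.$$

These sets are closed, by Lemma 2 and consistency. For $U,V\in\mathcal Q_{ab}$ we have $a\succ_{UWV}b$, whereas $b$ is weakly above $a$ throughout $\mathcal Q_{ba}$. By Theorem 1, (b) fails. Lemma 5 gives a stage, with margins $d$, that lowers the tie dimension and satisfies

$$T_{xy}(X)=0\text{ and }x\text{ beats }y\text{ on }X\quad\Longrightarrow\quad x\succ_X y.\tag{2}$$

It remains to turn this into a scoring stage. Call two alternatives *$\beta$-equivalent* if $\beta$ gives them equal scores in every earlier serial stage. If $T_{xy}(X)=0$, then $x$ and $y$ are $X_i$-equivalent for every $i$. So it suffices to find neutral scores whose differences on $\beta$-equivalent pairs equal $d_\beta$ (in sum mode) or have the sign of $d_\beta$ (in a serial mode).

Let $x,y,z$ be distinct and $\beta$-equivalent. Let $\rho$ be the cycle $x\mapsto y\mapsto z\mapsto x$, and consider the profile $Y=\beta\,(\rho\beta)\,(\rho^2\beta)$. For each of the pairs $(x,y)$, $(y,z)$ and $(z,x)$, the three margins along $Y$ are

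$$d_\beta(x,y),\qquad d_\beta(y,z),\qquad d_\beta(z,x)\tag{3}$$

in some order. The corresponding numbers add up to zero in each earlier sum stage, and all vanish in each earlier serial stage. So the earlier stages tie $x,y,z$ on $Y$. By (2) and transitivity, the new stage cannot make them beat one another in a cycle.

In sum mode, the numbers (3) must therefore add up to zero. We take $s_\beta(x)$ to be the average of $d_\beta(x,z)$ over all $z$ that are $\beta$-equivalent to $x$.

In a serial mode, the numbers (3) cannot all be nonnegative with one of them positive. Thus the relation $d_\beta(x,y)\ge0$ is transitive on each equivalence class. We take $s_\beta(x)$ to be the number of $z$ in the class of $x$ with $d_\beta(x,z)>0$.

In both cases the scores are neutral and have the required differences. We append the resulting scoring stage. The tie dimension drops, so the process ends after at most $|\Sigma|$ steps. □

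### 4.4 Choice Rules

A choice rule provides no transitivity. We show that the existence of a winner is an adequate substitute.

**Lemma 6.** *Let $g$ be a cascade, and consider a new stage. Suppose that, on every profile $X$, some member of $g(X)$ is not beaten in the new stage by any member of $g(X)$. Then appending the stage to $g$ yields a cascade.*

*Proof.* Let $d$ be the new margins. Fix a profile $X$ and put $B=g(X)$. Permutations of a subset of $A$ are extended to $A$ by the identity.

*Sum mode.* We may assume that $r=|B|\ge3$. Let $\beta$ occur in $X$, let $\rho$ permute $B$ in a single cycle, and put

$$\Delta=\sum_{x\in B}d_\beta(x,\rho x).$$

We first show that $\Delta=0$.

Choose an involution $\tau$ of $B$ that reflects the cycle, so that $\tau\rho=\rho^{-1}\tau$. Let $Y$ be the concatenation of $\pi X$ over all permutations $\pi$ of $B$. By Lemma 3, $g(YYY)=B$. For $j=0,\dots,r-1$, the block $\rho^j\tau X$ of $Y$ contains the judgment $\rho^j\tau\beta$. Replace one such occurrence by $\rho^j\beta$ for each $j$, call the result $Y'$, and put $Z=YY'Y$.

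We claim that each earlier stage compares each pair in the same way on $Z$ and on $YYY$. For serial stages, this holds because $Y'$ uses only judgments that occur in $Y$. For a sum stage with margins $d'$, the inserted and the removed judgments contribute, respectively,

$$\sum_j d'_\beta(\rho^{-j}x,\rho^{-j}y)\qquad\text{and}\qquad\sum_j d'_\beta(\tau\rho^{-j}x,\tau\rho^{-j}y)\tag{4}$$

to the margin of $x$ over $y$. If $x,y\notin B$, both sums are $r\,d'_\beta(x,y)$. If $x\in B$ and $y\notin B$, both are $\sum_{u\in B}d'_\beta(u,y)$. If $x,y\in B$, both are zero, because that stage was run on $X$ and a superset of $B$, so $\beta$ is additive on $B$ for $d'$. This proves the claim, and (1) gives $g(Z)=B$.

In the new stage, the total margins within $B$ vanish on $YYY$ by symmetry. For $d'=d$, $x\in B$ and $y=\rho x$, the two sums in (4) are $\Delta$ and $-\Delta$. So on $Z$ every $x\in B$ has total margin $2\Delta$ over $\rho x$. If $\Delta\ne0$, every member of $B$ is beaten by a neighbor on the cycle, contrary to the hypothesis. Hence $\Delta=0$.

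Now fix distinct $x,y\in B$, and average the identity $\Delta=0$ over all cycles with $\rho x=y$. Terms that involve neither $x$ nor $y$ cancel by antisymmetry, leaving

$$d_\beta(x,y)+\frac1{r-2}\sum_{z\in B\setminus\{x,y\}}\big(d_\beta(y,z)+d_\beta(z,x)\big)=0.$$

Equivalently, $d_\beta(x,y)=s(x)-s(y)$ for $s(x)=\frac1r\sum_{z\in B}d_\beta(x,z)$. Thus $\beta$ is additive on $B$.

*Serial modes.* By symmetry, consider top-down mode. Suppose that $X=P\beta R$, that $B'\subseteq B$ survives the prefix $P$, and that $\beta$ has no top class in $B'$. For permutations $\pi_1,\dots,\pi_k$ of $B'$, put

$$Z=(\pi_1P)\cdots(\pi_kP)\;(\pi_1\beta)\cdots(\pi_k\beta)\;(\pi_1R)\cdots(\pi_kR).$$

This interleaves the profiles $\pi_jX$, so $g(Z)=B$. The members of $B\setminus B'$ are already beaten by those of $B'$ on the prefix $\pi_1P$. Margins within $B'$ vanish throughout each $\pi_jP$, so a pair in $B'$ is decided by the first $\pi_j\beta$ that gives it a nonzero margin, if there is one. We obtain a contradiction by choosing the $\pi_j$ so that every member of $B'$ is beaten by another.

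Let $D$ be the digraph on $B'$ with an arc $x\to y$ when $d_\beta(x,y)>0$. We lay permuted copies of $D$ on $B'$ one after another, each adding arcs only between pairs that are not yet adjacent. Our goal is to give every vertex an incoming arc.

If $D$ has no source, one copy suffices. Otherwise, the sources do not form a top class, so some source $x$ is nonadjacent to some non-source $y$. In particular, $D$ has an arc and $|B'|\ge3$. There are two cases.

1. *The vertex $x$ has an outgoing arc.* Lay the copies given by all permutations that fix $x$ and $y$. Every vertex other than $x,y$ receives an arc from $x$, and $y$ receives an incoming arc from the first copy. The vertices $x$ and $y$ remain nonadjacent.

2. *The vertex $x$ is isolated.* Lay the copies given by all permutations that fix $x$. They form a tournament on $B'\setminus\{x\}$, so there is $u\ne x$ such that all vertices other than $x,u$ have incoming arcs. Rechoose $y$ to be any vertex other than $x,u$. Lay a copy in which $x\to u$ is an arc and $y$ is isolated.

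In both cases, all vertices except $x$ now have incoming arcs, and $x$ and $y$ are nonadjacent. A final copy containing the arc $y\to x$ achieves the goal. □

*Proof of Theorem 3.* Cascades are neutral and consistent by Lemma 3. Conversely, let $f$ be neutral and consistent. Starting from the empty cascade, we maintain a cascade $g$ with $f(X)\subseteq g(X)$ for all $X$. If $f\ne g$, choose $W$, $a\in f(W)$ and $b\in g(W)\setminus f(W)$. Define

$$\mathcal Q_{xy}=\{X: x\in f(X)\text{ and }y\in g(X)\}.$$

These sets are closed, since $f$ and $g$ are consistent. For $U,V\in\mathcal Q_{ab}$, the set $f(UWV)=f(U)\cap f(W)\cap f(V)$ does not contain $b$, whereas $f$ selects $b$ throughout $\mathcal Q_{ba}$. By Theorem 1, (b) fails.

Lemma 5 gives a stage in which no member of $f(X)$ is ever beaten by a member of $g(X)$. By Lemma 6, appending it yields a cascade. Only beaten alternatives are eliminated, so the output of this cascade still contains $f(X)$.

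Finally, $a$ beats $b$ on some $X\in\mathcal Q_{ab}$. On that profile $a,b\in g(X)$, so $T_{ab}(X)=0$ and the tie dimension drops. We reach $g=f$ after at most $|\Sigma|$ steps. □

Scoring stages alone do not suffice in Theorem 3.

**Example 1.** Let the judgments be preference orders on five alternatives. The first stage is top-down and gives one point to each of the top two positions, so it leaves at most two alternatives. The second stage is a majority vote between them, that is, a sum stage with margins $\pm1$. This is a cascade.

Let $X$ consist of three orders that place $(a,b)$ in positions $(3,4)$, $(4,5)$ and $(5,3)$, and let $\gamma$ place them in positions $(1,2)$. Obtain $X'$ and $\gamma'$ by exchanging $a$ and $b$, and put $Y=\gamma\gamma'XX'$. The cascade outputs $\{a\}$ on $YXY$ and $\{b\}$ on $YX'Y$.

These two profiles have the same first and last orders, and on each of them $a$ and $b$ have equal totals under every score vector. So every sequence of scoring stages compares $a$ and $b$ in the same way on both. □

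## 5 Consequences

A *scoring rule* is a cascade that consists of one scoring stage in sum mode. It ignores the ranking. We call a choice rule *trivial* if it always outputs $A$.

**Corollary 1.** *Every nontrivial, neutral and consistent choice rule $f$ satisfies one of the following.*

1. *There is a nontrivial scoring rule $h$ with $f(X)\subseteq h(X)$ for all $X$.*
2. *There are nonempty sets $N(\beta)\subseteq A$, not all equal to $A$, with $N(\pi\beta)=\pi N(\beta)$, such that $f(X)\subseteq N(X_i)$ whenever $i$ is the first index with $N(X_i)\ne A$.*
3. *The same holds with "last" in place of "first".*

*Proof.* Consider the first stage that ever eliminates an alternative. It is always run on $B=A$. In sum mode, every judgment is additive on $A$, with neutral scores $s_\beta(x)=\frac1{|A|}\sum_z d_\beta(x,z)$. In a serial mode, let $N(\beta)$ be the top class of $\beta$ in $A$. □

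For preference orders, cases 2 and 3 confine the winners to a fixed proper set of positions in the order of the top expert or of the bottom expert, whatever the others report.

When judgments are approval sets or single alternatives, every stage is a scoring stage. Indeed, neutrality forces margin zero between two approved or two unapproved alternatives. It also forces the margin of an approved alternative over an unapproved one to depend only on the size of the set. For bits, we obtain a finite list.

**Corollary 2.** *For $\Sigma=A=\{0,1\}$, there are exactly fifteen neutral and consistent choice rules:*

- *the trivial rule;*
- *the four rules that output $X_1$, $1-X_1$, $X_n$, or $1-X_n$;*
- *majority and minority, with ties either kept or broken by one of those four rules.*

*Proof.* A stage with nonzero margins is determined by its mode and a sign. A serial stage of this kind leaves no tie, and a second sum stage has no effect after the first. The resulting rules are distinguished by the profiles $1$, $10$, $1001$ and $10001$. □

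Halpern et al. also require that $f(1)=\{1\}$ and $1\in f(10)$. This leaves their three resolute rules and exactly one more, majority with ties kept.

Next, call a choice rule *continuous* if, for all $X$ and $Y$, we have $f(YX^kY)\subseteq f(X)$ for all large $k$. For anonymous homogeneous rules, this is Myerson's overwhelming majority axiom.

**Corollary 3.** *Every homogeneous and continuous choice rule is anonymous.*

*Proof.* If $Y$ is a reordering of $X$, then $YX^kY$ has the signature of $Y$. For large $k$, Theorem 1 gives $f(Y)=f(YX^kY)\subseteq f(X)$. The reverse inclusion is symmetric. □

Myerson [9] shows that anonymous, neutral, consistent and continuous rules are scoring rules. For ranked experts, the first of these hypotheses can thus be dropped.

For real-valued judgments, a variant proposed by Halpern et al., ordinary continuity and strict monotonicity have the same effect.

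**Corollary 4.** *Let $F:[0,1]^+\to[0,1]$ be, for each panel size, continuous, strictly increasing in each judgment, and zero on the all-zero profile. Suppose that $F(X)=F(Y)$ implies $F(Z)=F(X)$ for every interleaving $Z$ of $X$ and $Y$. Then $F$ is anonymous.*

*Proof.* Suppose that $Y$ is a reordering of $X$ and $F(X)<F(Y)$. By continuity, there is $\theta\in[0,1)$ with $F(\theta Y)=F(X)$, where $\theta Y$ denotes entrywise scaling. The value of $F$ on $(\theta Y)\,X\,(\theta Y)$ is $F(\theta Y)$ by the hypothesis. Its value on $(\theta Y)(\theta X)(\theta Y)$ is also $F(\theta Y)$, by Theorem 1. Since $X$ is not all zero, this contradicts strict monotonicity. □

Finally, we allow a rule to depend arbitrarily on the identities of the voters. A *named profile* assigns judgments to a finite nonempty set of voters from $\mathbb N$. Consistency now refers to unions of profiles on disjoint sets of voters.

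**Corollary 5.** *For every neutral and consistent choice rule $f$ on named profiles, there is a cascade $g$ with the following property. For every $n$ there is an infinite set $I_n\subseteq\mathbb N$ such that $f$ agrees with $g$ on all profiles of at most $n$ voters from $I_n$, listed in increasing order.*

*Proof.* We use the Ramsey argument behind spreading models [1]. Color each $n$-element set of voters by the map from $\Sigma^n$ to subsets of $A$ that $f$ induces on it. There are finitely many colors. Ramsey's theorem gives infinite sets $I_1\supseteq I_2\supseteq\cdots$ such that all $n$-element subsets of $I_n$ have the same color. These colors define a neutral choice rule $g$ on $\Sigma^+$.

Any interleaving of length $n$ can be placed on voters from $I_n$, where $f$ agrees with $g$ on the interleaving and on both of its parts. So $g$ is consistent, and Theorem 3 applies. □

## 6 Discussion

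Consistency can be costly in the probabilistic model of Halpern et al. Suppose that the top $k$ experts have a fixed accuracy $p\in(1/2,1)$, that the others toss coins, and that $\log n\ll k\ll\sqrt n$. By Hoeffding's inequality, weighted majority with weights $i^{-1/2}$ errs with probability at most $\exp\big(-(2p-1)^2k/(2+2\ln n)\big)$, which tends to $0$. Unweighted majority errs with probability tending to $1/2$, so every rule in Corollary 2 has error bounded away from $0$.

Halpern et al. also suggest allowing a partial order on the experts. If a merged panel may carry any partial order that induces the given ones, then homogeneity forces anonymity outright. To see this, take $n$ mutually incomparable copies of an $n$-expert profile $X$. For each $j$, select expert $i$ from copy $i+j \pmod n$, for all $i$. This partitions the merged panel into $n$ unordered panels, each with the judgments of $X$. So $X$ has the same outcome as its unordered version.

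Some questions remain. For preference orders, Theorem 3 admits non-scoring margins through the requirements of Definition 3, and we do not have a closed-form list of the margins that meet them. It would also be valuable to find a weaker merging axiom that permits graded influence and still leads to a characterization. Theorem 1 shows that any such axiom must allow the outcome to change when a panel is interleaved with copies of itself.
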